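# On the Convergence Rate of the Knowledge Gradient with Exact Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The knowledge gradient (KG) is a standard rule in Bayesian optimization. On continuous domains it is known to be consistent, but its convergence rate has remained open. We study this rate when evaluations are exact, and find that it depends sharply on the batch size $q$. For $q\ge2$ and every continuous kernel, KG attains any polynomial worst-case rate that some deterministic strategy attains. For Matérn kernels of smoothness $\nu$ in dimension $d$, this is the minimax rate $n^{-\nu/d}$. For $q=1$, the worst-case regret over kernels at least this smooth has exact order $1/\log n$. Also evaluating the current recommendation restores the optimal rate, and Matérn kernels with $\nu<2$ need no such repair when the maximum is interior. Finally, when the objective is drawn from a Matérn prior, the expected regret of KG with $q\ge 2$ is $O(\exp(-n^c))$ for some $c>0$.

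## 1 Introduction

When a function is expensive to evaluate, a natural way to maximize it is to place a Gaussian process prior on it and choose the evaluations that most improve the final recommendation in expectation. Mockus et al. (1978) proposed this rule for exact evaluations. It is now called the **knowledge gradient (KG)** (Frazier et al., 2009). Its batch version, which selects $q$ points per round (Wu and Frazier, 2016), is part of standard software (Balandat et al., 2020).

KG is optimal by construction when one round remains. Whether it performs well over many rounds is much less clear. Bect et al. (2019) proved consistency for KG and related one-step strategies, and left their convergence rates open. To our knowledge, no rate for KG on a continuous domain has been established since.

We address this question for exact evaluations. We first show that KG is minimax rate optimal as soon as $q\ge2$. We then show that the same rule can be exponentially slower when $q=1$, and give conditions under which it is not. Finally, we bound the regret when the objective is drawn from the prior.

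## 2 Background

We review the guarantees one may ask for, what is known about KG, and the techniques we build on.

**Two types of guarantees.** A *worst-case* guarantee holds for every objective in a ball of the reproducing kernel Hilbert space (RKHS). For Matérn kernels, Bull (2011) showed that the minimax rate is $n^{-\nu/d}$ and that expected improvement attains $n^{-\min(\nu,1)/d}$ up to logarithms. Vazquez and Petit recently obtained the optimal rate for expected improvement; see the account in Wang et al. (2026), who analyze Thompson sampling. Iwazaki (2025) treats upper confidence bounds.

A *Bayesian* guarantee concerns an objective drawn from the prior. Here specially designed algorithms converge faster than any polynomial, for nondegenerate smooth maxima (de Freitas et al., 2012) and for Brownian motion (Grill et al., 2018).

**Results on KG.** For finitely many alternatives with noisy observations, Ryzhov (2016) and Li and Gao (2022) describe the sample allocation of KG. Wang and Powell (2018) give a finite-time bound under a submodularity assumption.

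The usual analysis on continuous domains bounds the regret by the posterior standard deviation at a selected point. This route is closed for KG. A point next to an earlier evaluation has almost no variance, yet it reveals a derivative and may have a large gain.

**Greedy algorithms.** Comparing a greedy step with an alternative that is never executed is a standard device. Xu and Tewari (2022), for example, use it for task schedulers driven by prediction gain. Our counting lemma adapts the comparison of weak greedy algorithms with Kolmogorov widths (Binev et al., 2011; DeVore et al., 2013). In those works the selected vector is projected out entirely. We only know that a fraction of it is removed, so we use a log-determinant potential of the kind found in Srinivas et al. (2010). The telescoping of Bayesian gains follows Bect et al. (2019).

**Notation.** We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The constants $c,C>0$ may change between occurrences and never depend on the round. We write $a_+=\max(a,0)$, and $Z$ denotes a standard normal variable or vector.

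## 3 Batch Knowledge Gradient

### 3.1 Formulations

Let $\mathcal X$ be a compact metric space and $k$ a continuous kernel with $k(x,x)\le1$. Let $H$ be its RKHS, with norm $\|\cdot\|$, and write $k_x=k(\cdot,x)$. Until Section 5, the objective $f$ is fixed and satisfies $\|f\|\le B$.

**Posterior.** After $t$ rounds, $f$ has been evaluated on a finite set $S_t$. The initial design $S_0$ is nonempty and otherwise arbitrary. Let $P_t$ be the orthogonal projection onto $\{h\in H: h=0\text{ on }S_t\}$. Under the prior $\mathrm{GP}(0,k)$, the posterior mean and standard deviation are
$$\mu_t=(I-P_t)f,\qquad \sigma_t(x)=\|P_tk_x\|.$$

**Goal.** The recommendation $\hat x_t$ is any maximizer of $\mu_t$. Its regret is
$$R_t=\max f-f(\hat x_t).$$

**The rule.** For a batch $A$ of at most $q$ points, let $P_t^A$ be the projection associated with $S_t\cup A$. Let $(e_i)$ be an orthonormal basis of the range of $P_t-P_t^A$. The model predicts that the next posterior mean is distributed as $\mu_t+\sum_iZ_ie_i$. The gain of $A$ and the best available gain are
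$$\mathrm{KG}_t(A)=\mathbb E\max_{y}\Big(\mu_t(y)+\sum_iZ_ie_i(y)\Big)-\max_y\mu_t(y),\qquad G_t=\sup_{|A|\le q}\mathrm{KG}_t(A).$$
The supremum need not be attained. We therefore fix $\eta\in(0,1]$ and call any rule a *$q$-point KG policy* if it evaluates a batch $A_t$ with $\mathrm{KG}_t(A_t)\ge\eta G_t$ in every round. The policy does not know $B$.

**Minimax benchmark.** The Kolmogorov widths of the kernel are
$$d_m=\inf_{\dim Y\le m}\ \sup_{x\in\mathcal X}\operatorname{dist}(k_x,Y),\qquad m\ge0 .$$
Every deterministic strategy with $N$ evaluations satisfies
$$\sup_{\|f\|\le B}\text{regret}\ \ge\ B\,d_{N+1}.\tag{1}$$
The argument is classical (Novak, 1988). Run the strategy on $f=0$. Let $P$ project onto the functions that vanish at its queries and at its recommendation. The strategy behaves identically on $f=BPk_y/\|Pk_y\|$, where its regret is at least $B\|Pk_y\|$. Now maximize over $y$.

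### 3.2 Minimax rate

Define
$$\Lambda(\varepsilon)=\sum_{m\ge0:\ d_m>\varepsilon}\Big(1+\log\frac{d_m}{\varepsilon}\Big).$$

**Theorem 1.** *Let $q\ge2$. There is a constant $C$, depending only on $B,q,\eta$, such that for every kernel, every $q$-point KG policy, every $\|f\|\le B$ and every $\varepsilon>0$,*
$$R_n\le C\varepsilon\qquad\text{whenever}\qquad n>C\Lambda(\varepsilon).$$

If $d_m\le A(m+1)^{-a}$, then comparing the sum with an integral gives $\Lambda(\varepsilon)\le(1+a)(A/\varepsilon)^{1/a}$. Hence $R_n\lesssim n^{-a}$. Together with (1), this shows that **if any deterministic strategy has worst-case regret $O(N^{-a})$ after $N$ evaluations, then so does KG**.

Let $k^\nu$ be a Matérn kernel on $[0,1]^d$ with smoothness $\nu>0$, unit variance and a fixed length scale. Its widths satisfy $d_m\lesssim (m+1)^{-\nu/d}$ (Lemma 5). Therefore
$$R_n\lesssim n^{-\nu/d}\tag{2}$$
for all $\nu$ and $d$. This matches the lower bound of Bull (2011) with no logarithmic loss.

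**Proof highlights.** With two points available, the policy could evaluate $\hat x_t$ and any competitor $y$, and so learn $f(y)-f(\hat x_t)$ exactly. The selected batch must gain nearly as much as every such pair. We show that it must then remove a constant fraction of the variance of some difference whose standard deviation is at least a constant multiple of the regret. This holds wherever the batch is located. A determinant argument limits the number of such rounds. The proof is in Appendix A.

## 4 One-Point Knowledge Gradient

A single evaluation cannot always compare two points. If $f(y)$ and $f(\hat x_t)$ share a large unknown component, either value alone says little about their difference. In this section $q=1$ and $\mathcal X=[0,1]^d$.

### 4.1 Worst-case rate for smooth kernels

Let $\mathcal K_\nu$ be the set of kernels whose RKHS unit ball is contained in that of $k^\nu$. For $q\ge2$, the bound (2) holds uniformly over $\mathcal K_\nu$.

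**Theorem 2.** *Let $q=1$ and let $n$ be sufficiently large. For every $k\in\mathcal K_\nu$, every initial design and every $\|f\|\le B$, every KG policy satisfies*
$$R_n\lesssim\frac1{\log n}.$$
*Conversely, for each such $n$ there are $k\in\mathcal K_\nu$, a one-point initial design and $\|f\|\le B$ for which every KG policy has $R_n\gtrsim1/\log n$. The constants depend only on $k^\nu,d,B,\eta$.*

Thus reducing the batch size from two to one changes the worst-case cost of regret $\varepsilon$ from $\Theta(\varepsilon^{-d/\nu})$ to $\exp(\Theta(1/\varepsilon))$. The hard instance offers many evaluations with tiny gains. Each of them beats the first of the two evaluations that would settle the important comparison. The proof is in Appendix C.

### 4.2 Recovering the optimal rate

The obstruction is uncertainty at the recommendation itself. It can be removed without optimizing over pairs.

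**Proposition 1.** *Suppose a one-point KG policy also evaluates $\hat x_t$ in each round with $\sigma_t(\hat x_t)>G_t$. Then the conclusion of Theorem 1 holds for every kernel.*

For Matérn kernels the unmodified rule already does much better than Theorem 2 suggests.

**Assumption 1 (Interior maximum).** For some $\gamma>0$, every $x$ within distance $\gamma$ of $\partial\mathcal X$ satisfies $f(x)\le\max f-\gamma$.

**Theorem 3.** *Let $q=1$, $k=k^\nu$ and $\|f\|\le B$. Every KG policy satisfies the following bounds, with constants depending only on $k^\nu,d,B,\eta,\gamma$.*

1. *If $\nu<1$, then $R_n\lesssim n^{-\nu/d}$.*
2. *If $1\le\nu<2$ and Assumption 1 holds, then $R_n\lesssim n^{-\nu/d}$.*
3. *If $\nu\ge2$ and Assumption 1 holds, then $R_n\lesssim n^{-c}$ for some $c>0$.*

The first two parts include the common choices $\nu=1/2$ and $\nu=3/2$ in every dimension. For small $\gamma$, Assumption 1 does not change the minimax rate, because a bump of height proportional to $n^{-\nu/d}$ can be hidden on an interior plateau. Both results are proved in Appendix D.

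## 5 Analysis of Bayesian Regret

We now draw $f$ from the prior, which is the setting in which KG is derived. Such an $f$ almost surely lies outside $H$, so Theorem 1 does not apply. The posterior mean $\mu_t$ is still the minimum-norm interpolant of the data, and the policy is unchanged. We assume that its choices are measurable.

**Theorem 4.** *Let $f\sim\mathrm{GP}(0,k^\nu)$ on $[0,1]^d$, with any $\nu>0$ and $d\ge1$. There are $c,C>0$ such that every $q$-point KG policy with $q\ge2$ satisfies*
$$\mathbb E R_n\le C\exp(-n^{c}).$$

The same policy is therefore rate optimal in the worst case and faster than every polynomial on average.

**Proof highlights.** The expected regret decreases in each round by the expected gain. It suffices to show that the regret is at most a polylogarithmic multiple of that gain. At every scale, the near-optimal set of a Matérn path occupies only polylogarithmically many cells. The recommendation therefore has few distinct competitors, and comparing it with one of them recovers a polylogarithmic fraction of the regret. The proof is in Appendix E.

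## 6 Discussion

With exact evaluations, KG is rate optimal once it may use two points per round. With one point per round its worst-case rate over smooth kernels is logarithmic, and evaluating the recommendation repairs it.

Some questions remain. For the unmodified one-point rule with a Matérn kernel and $\nu\ge2$, we prove a polynomial rate but not the optimal exponent. We do not know whether Assumption 1 is needed. The hard kernel in Theorem 2 depends on the budget, and we have not optimized the exponent in Theorem 4. Our results do not cover noisy evaluations.

## Appendix A. Proof of Theorem 1

The lemmas in this appendix hold for every $q\ge1$. For round $t$, put $\ell_y=k_y-k_{\hat x_t}$ and define
$$\Delta_t(y)=\mu_t(\hat x_t)-\mu_t(y),\qquad \omega_t(y)=\|P_t\ell_y\|,$$
$$s_{t,A}(y)=\|(P_t-P_t^A)\ell_y\|,\qquad b_t(y)=\sup_{|A|\le q}s_{t,A}(y).$$
Thus $\omega_t(y)$ is the posterior standard deviation of $f(y)-f(\hat x_t)$, and $b_t(y)$ measures how much of it one batch can reveal. Also define
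$$\rho_t=\sup\{\omega_t(y):\Delta_t(y)\le B\omega_t(y)\}.$$
We drop the index $t$ when the round is fixed. A *difference* is a vector of the form $k_y-k_{y'}$.

**Lemma 1.** *For all $n\ge t$, we have $R_n\le2B\rho_t$.*

*Proof.* Both $f-\mu_t=P_tf$ and $\mu_n-\mu_t=(P_t-P_n)f$ lie in the range of $P_t$ and have norm at most $B$. So for $g\in\{f,\mu_n\}$,
$$g(y)-g(\hat x_t)\le B\omega_t(y)-\Delta_t(y).$$
Any maximizer $y$ of $g$ therefore has $\omega_t(y)\le\rho_t$. Let $x^*$ maximize $f$. Since $\mu_n(x^*)\le\mu_n(\hat x_n)$,
$$R_n\le\langle P_nf,k_{x^*}-k_{\hat x_n}\rangle\le B\|P_t(k_{x^*}-k_{\hat x_n})\|\le2B\rho_t.\qquad\square$$

**Lemma 2.** *There are universal constants $C_0,c_0$ such that, for all $y$ and all $a\ge0$,*
$$a\,b(y)-\Delta(y)\le C_0e^{a^2}G.\tag{3}$$
*Moreover, if $\mathrm{KG}(A)\ge\eta G>0$, then some $y$ satisfies*
$$s_A(y)\ge\theta_0\max\{b(y),G\},\qquad\theta_0=c_0\eta/\sqrt q.\tag{4}$$

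*Proof.* Let $u_i(y)=e_i(y)-e_i(\hat x)$, padded with zeros to a vector in $\mathbb R^q$. Then $|u(y)|=s_A(y)$. Since $\sum_iZ_ie_i(\hat x)$ has mean zero,
$$\mathrm{KG}(A)=\mathbb E\max_y\big(\langle Z,u(y)\rangle-\Delta(y)\big).\tag{5}$$
Restricting the maximum to $\{y,\hat x\}$ gives
$$G\ge\mathbb E\big(s_A(y)Z_1-\Delta(y)\big)_+\ge\mathbb P(Z_1\ge a)\big(a\,s_A(y)-\Delta(y)\big).\tag{6}$$
We have $\mathbb P(Z_1\ge a)\ge e^{-a^2}/C_0$ for a universal $C_0$. Taking the supremum over $A$ proves (3).

Suppose (4) fails for every $y$. Take $c_0\le1/2$, so that $2\sqrt q\,\theta_0\le1$, and set $a=|Z|/(2\sqrt q)$. Using $\Delta\ge0$ and then (3),
$$\langle Z,u(y)\rangle-\Delta(y)\le\theta_0|Z|G+2\sqrt q\,\theta_0\big(a\,b(y)-\Delta(y)\big)\le\theta_0G\big(|Z|+2\sqrt q\,C_0e^{|Z|^2/(4q)}\big).$$
Now $\mathbb E|Z|\le\sqrt q$ and $\mathbb Ee^{|Z|^2/(4q)}=(1-\frac1{2q})^{-q/2}\le\sqrt2$. Hence $\mathrm{KG}(A)\le c_0(1+2\sqrt2C_0)\eta G$. This is a contradiction for small $c_0$. $\square$

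**Lemma 3.** *Let $0<\theta\le1$ and $\varepsilon>0$. The number of rounds $t$ in which some difference $\ell$ satisfies*
$$\|(P_t-P_{t+1})\ell\|\ge\max\{\theta\|P_t\ell\|,\,8\varepsilon\}$$
*is at most $C\theta^{-2}\Lambda(\varepsilon)$, where $C$ is universal.*

*Proof.* Let $M=\#\{m\ge0:d_m>\varepsilon\}$, which is finite by compactness. If $M=0$, every difference has norm at most $2\varepsilon$ and there are no such rounds. Otherwise let $J\ge0$ be the least integer with $2^J\ge M$.

For $0\le j\le J$, choose a subspace $Y_j$ of dimension at most $2^j$ such that
$$\sup_x\operatorname{dist}(k_x,Y_j)\le2\max\{d_{2^j},\varepsilon\}.$$
Let $W_j=Y_0+\dots+Y_j$ and $W_{-1}=\{0\}$. Let $\Pi_j$ project onto $W_j\ominus W_{j-1}$, so its rank is at most $2^j$. Put $a_0=d_0$ and $a_j=d_{2^{j-1}}$ for $1\le j\le J$. All of these exceed $\varepsilon$. Every difference satisfies
$$\|\Pi_j\ell\|\le4a_j,\qquad\operatorname{dist}(\ell,W_J)\le4\varepsilon.$$

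Set $T=\sum_j2^{J-j}a_j\Pi_j$. For every difference there is then $w\in W_J$ with
$$\|\ell-Tw\|\le4\varepsilon,\qquad\|w\|^2\le16\sum_j4^{j-J}\le22.$$
Consider the operators $D_t=\varepsilon^2I+TP_tT$ on $W_J$. They decrease with $t$ and lie between $\varepsilon^2I$ and $\varepsilon^2I+T^2$.

In a round that we are counting, let $s=\|(P_t-P_{t+1})\ell\|\ge8\varepsilon$. Then
$$\langle w,(D_t-D_{t+1})w\rangle\ge(s-4\varepsilon)^2\ge s^2/4,$$
$$\langle w,D_tw\rangle\le22\varepsilon^2+(s/\theta+4\varepsilon)^2\le3s^2/\theta^2.$$
All eigenvalues of $D_t^{-1/2}D_{t+1}D_t^{-1/2}$ are at most one, and these inequalities show that the smallest is at most $1-\theta^2/12$. So $\log\det D_t$ drops by at least $\theta^2/12$.

The total possible drop is at most
$$\sum_{j=0}^J2^j\log\Big(1+\frac{4^{J-j}a_j^2}{\varepsilon^2}\Big)\lesssim2^J+\sum_{j=0}^J2^j\log\frac{a_j}\varepsilon\lesssim\Lambda(\varepsilon).$$
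The last step uses $2^J\le2M$ and the monotonicity of $d_m$. $\square$

Call round $t$ **$\theta$-productive** if some difference $\ell$ satisfies
$$\|(P_t-P_{t+1})\ell\|\ge\theta\max\{\|P_t\ell\|,\rho_t\}.$$

**Lemma 4.**

(a) *If every round $t\ge n_0$ is $\theta$-productive, then $R_n\le16B\varepsilon/\theta$ whenever $n>n_0+C\theta^{-2}\Lambda(\varepsilon)$.*

(b) *Suppose that $\omega(y)\le b(y)+KG$ for all $y$ in some round of a KG policy. Then this round is $\theta$-productive, with $\theta$ depending only on $B,q,\eta,K$.*

*Proof.* (a) By Lemma 3, some $t\in[n_0,n)$ has $\rho_t\le8\varepsilon/\theta$. Apply Lemma 1.

(b) If $\Delta(y)\le B\omega(y)$, then (3) with $a=B+1$ gives
$$(B+1)(\omega(y)-KG)-B\omega(y)\le C_0e^{(B+1)^2}G.$$
Hence $\rho\lesssim G$. If $G=0$, the difference $\ell=0$ works. Otherwise take $\ell=\ell_y$ with $y$ from (4), and note that $\max\{b(y),G\}\ge\omega(y)/(1+K)$. $\square$

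*Proof of Theorem 1.* For $q\ge2$, the batch $A=\{y,\hat x\}$ has $P^A\ell_y=0$. So $b(y)=\omega(y)$ in every round. Apply Lemma 4 with $K=0$ and $n_0=0$. $\square$

## Appendix B. Properties of Matérn Kernels

We use two standard facts (Wendland, 2005). The spectral density of $k^\nu$ is comparable to $(1+|\xi|^2)^{-\nu-d/2}$. Its RKHS on $[0,1]^d$ consists of the restrictions of $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm.

**Lemma 5.** *Let $k=k^\nu$ and $0<h\le\sqrt d$.*

(a) *On a cube of side $h$, the vectors $k_x$ lie within $Ch^\nu$ of a subspace of dimension at most $D=D(\nu,d)$. Consequently $d_m\lesssim(m+1)^{-\nu/d}$.*

(b) *We have $\|k_x-k_y\|\lesssim|x-y|^\alpha$, where $\alpha=\nu$ if $\nu<1$ and $\alpha=1/2$ otherwise. If $\nu<2$, then also $\|k_{x+v}+k_{x-v}-2k_x\|\lesssim|v|^\nu$.*

(c) *Fix a smooth compactly supported $\varphi$. If the $\varphi_i$ are translates of $\varphi(\cdot/h)$ with disjoint supports, then $\|\sum_ia_i\varphi_i\|^2\lesssim h^{-2\nu}\sum_ia_i^2$.*

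*Parts (a) and (b) hold uniformly over $\mathcal K_\nu$.*

*Proof.* Identify $k_x$ with $e^{i\xi\cdot x}$ in $L^2$ of the spectral measure. For $p>\nu$, scaling gives
$$\int\min\{1,h|\xi|\}^{2p}\,|\xi|^{-2\nu-d}\,d\xi\lesssim h^{2\nu}.\tag{7}$$

For (a), let $x_0$ be the center of the cube and approximate $e^{i\xi\cdot x}$ by
$$\mathbf 1\{|\xi|\le1/h\}\,e^{i\xi\cdot x_0}\sum_{j\le\lceil\nu\rceil}\frac{(i\xi\cdot(x-x_0))^j}{j!}.$$
These functions lie in a space of bounded dimension, and (7) with $p=\lceil\nu\rceil+1$ bounds the squared error. Project this space onto the image of $H$. Summing the spaces over a grid of cubes gives the width bound.

For (b), use (7) with $p=1$ for first differences when $\nu<1$, and with $p=2$ for second differences. When $\nu\ge1$, use $|e^{it}-1|^2\le2|t|$ for first differences.

For (c), the squared $H^r$ norm is $O(h^{d-2r}\sum_ia_i^2)$ for integers $r\ge0$, because the supports are disjoint. Interpolate to $r=\nu+d/2$.

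Finally, for $k\in\mathcal K_\nu$ the inclusion of its RKHS into that of $k^\nu$ is a contraction. Its adjoint maps $k^\nu_x$ to $k_x$, which transfers (a) and (b). $\square$

## Appendix C. Proof of Theorem 2

Let $q=1$ and write $\hat\sigma=\sigma(\hat x)$. For every $x$ and $y$,
$$|\langle P\ell_y,k_x\rangle|=s_{\{x\}}(y)\,\sigma(x).\tag{8}$$
If $z$ has already been evaluated, then $P\ell_z=-Pk_{\hat x}$. Evaluating $\hat x$ therefore gives
$$b(z)\ge\hat\sigma.\tag{9}$$

**Lemma 6.** *Let $k\in\mathcal K_\nu$. Among any $n$ rounds of a one-point KG policy, some round has $G_t\lesssim n^{-\kappa}$, where $\kappa=1/(2+d/\alpha)$.*

*Proof.* Suppose $\eta G_t\ge2\delta$ in all these rounds, where $\delta\in(0,1)$. Let $x_t$ be the selected point. The functions $e_t=P_tk_{x_t}/\sigma_t(x_t)$ are orthonormal, and $\|e_t\|_\infty\ge\mathrm{KG}_t(\{x_t\})\ge2\delta$.

By Lemma 5(b), each $|e_t|$ is at least $\delta$ somewhere on a fixed grid of $O(\delta^{-d/\alpha})$ points. Bessel's inequality gives $\sum_te_t(x)^2\le1$ at every point. Hence $n\lesssim\delta^{-2-d/\alpha}$. $\square$

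**Upper bound.** Fix a round $t<n$ given by Lemma 6, and set $a^2=\frac\kappa2\log n$. By (3),
$$b(y)\le\Delta(y)/a+\delta\quad\text{for all }y,\qquad\text{where }\delta=Cn^{-\kappa/2}.$$
Since $\|\mu\|\le B$, we have $\Delta\le2B$. So (9) gives $\hat\sigma\lesssim1/a$. Applying (8) at $x=y$ and at $x=\hat x$,
$$\omega(y)^2\le b(y)(\sigma(y)+\hat\sigma)\le b(y)(\omega(y)+2\hat\sigma).$$

Suppose $\Delta(y)\le B\omega(y)$ and $\omega(y)\ge a\delta$. Then $b(y)\le(B+1)\omega(y)/a$, and so
$$\omega(y)\le\frac{B+1}a\big(\omega(y)+2\hat\sigma\big).$$
For large $n$ this yields $\omega(y)\lesssim\hat\sigma/a\lesssim a^{-2}$. Thus $\rho_t\lesssim a^{-2}+a\delta\lesssim1/\log n$, and Lemma 1 finishes the proof.

**Lower bound.** Choose smooth functions $\varphi_0,\dots,\varphi_3,\psi_1,\dots,\psi_n$ with disjoint supports in $\mathcal X$, values in $[0,1]$ and maximum one. The $\varphi_i$ are fixed and have unique peaks $z_i$. The $\psi_j$ are rescaled copies of a fixed bump, with width of order $n^{-1/d}$.

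Put $\beta=B/\sqrt2$, $\lambda=n^{-p}$ and $w^2=\beta^2/(256\log(1/\lambda))$. Let $H$ have the orthonormal basis
$$h_0=\tfrac12\varphi_0+\varphi_1+(1-\tfrac12w^2)\varphi_2+\varphi_3,\qquad h_1=w(\varphi_1+\varphi_2+\varphi_3),$$
$$h_2=w^2\varphi_2,\qquad g_j=\lambda(\varphi_3+\psi_j)\quad(1\le j\le n).$$

By Lemma 5(c), for a large constant $p\ge2$ the squared Matérn norms of these functions have a bounded sum. Multiplying all of them by a small constant therefore puts the kernel in $\mathcal K_\nu$. This multiplies all gains and regrets by the same constant, so we omit it.

Take $f=\beta(h_0+h_2)$ and $S_0=\{z_0\}$. Then $\|f\|=B$ and $\mu_0=\beta h_0$. We claim that each of the first $n$ rounds evaluates a point of a new bump $\psi_j$.

Suppose this has held so far. Those evaluations have only revealed that some coefficients of the $g_j$ vanish. So $\mu=\beta h_0$, and we may compute (5) with reference point $z_1$. There are three kinds of evaluations.

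* A point where an unvisited $\psi_j$ is positive reveals the coefficient of $g_j$. Comparing $z_3$ with $z_1$ shows that its gain is at least $\lambda/\sqrt{2\pi}$.
* A point where $\varphi_i>0$, with $i\in\{1,2,3\}$, is equivalent to $z_i$.
* Every other point has zero variance and zero gain.

Consider the second kind. For large $n$ we have $\sigma(z_i)\ge w$ and $\sup_x\sigma(x)\le2w$. The maximum in (5) is attained at the peak of some bump, and (8) gives the following bounds.

| Peak $y$ | $\Delta(y)$ | Upper bound on $\lvert u(y)\rvert$ |
|---|---|---|
| $z_0$, or a peak of some $\psi_j$ | at least $\beta/2$ | $4w$ |
| $z_2$ | $\beta w^2/2$ | $w^3$ |
| $z_3$ | $0$ | $n\lambda^2/w$ |

The gain is therefore at most
$$2\,\mathbb E(4w|Z|-\beta/2)_++\frac{n\lambda^2}w\lesssim e^{-\beta^2/(128w^2)}+\frac{n\lambda^2}w=o(\lambda).$$
For large $n$ this is less than $\eta\lambda/\sqrt{2\pi}$, which proves the claim.

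It follows that $\hat x_n\in\{z_1,z_3\}$, where $f=\beta$. But $f(z_2)=\beta(1+w^2/2)$. Hence $R_n\ge\beta w^2/2\gtrsim1/\log n$. $\square$

## Appendix D. Proofs of Proposition 1 and Theorem 3

Taking $x=y$ in (8) shows that $b(y)\ge\sigma(y)-\hat\sigma$. Since $\omega(y)\le\sigma(y)+\hat\sigma$, we obtain
$$\omega(y)\le b(y)+2\hat\sigma.\tag{10}$$
Combining this with (3) at $a=B+1$, as in Lemma 4(b), gives
$$\rho\lesssim G+\hat\sigma.\tag{11}$$

*Proof of Proposition 1.* If $\hat\sigma\le G$, the round is productive by (10) and Lemma 4(b).

Otherwise $\hat x$ is evaluated, and $\rho\lesssim\hat\sigma$ by (11). For $z\in S_0$ we have $\|(P_t-P_{t+1})\ell_z\|=\|P_t\ell_z\|=\hat\sigma$, so this round is productive too. Apply Lemma 4(a). $\square$

*Proof of Theorem 3.* Under Assumption 1, Theorem 2 gives a constant $n_0$ such that $R_t<\gamma$ for all $t\ge n_0$. From then on, $\hat x_t$ is at distance at least $\gamma$ from the boundary. In part 1 we take $n_0=0$. Fix a round $t\ge n_0$. We bound $\hat\sigma$ in terms of $G$, and may assume $\hat\sigma>0$.

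**Parts 1 and 2.** Let $z$ be an evaluated point nearest to $\hat x$, and let $r=|z-\hat x|$. A bump of radius $r$ centered at $\hat x$ vanishes on $S_t$. So Lemma 5(c) gives $\hat\sigma\gtrsim r^\nu$.

We next show that $\Delta(z)\lesssim r^\nu$. For $\nu<1$ this is Lemma 5(b). For $1\le\nu<2$ and $r\le\gamma$, the reflected point $2\hat x-z$ lies in $\mathcal X$, and the bound on second differences gives
$$\Delta(z)\le\Delta(z)+\Delta(2\hat x-z)\lesssim r^\nu.$$
For $r>\gamma$, we use $\Delta(z)\le2B\lesssim r^\nu$.

Thus $\Delta(z)\le K\hat\sigma$ for a constant $K$. By (9) and (3) with $a=K+1$, we get $\hat\sigma\lesssim G$. By (10) and Lemma 4(b), every round $t\ge n_0$ is productive. Lemmas 4(a) and 5(a) give $R_n\lesssim n^{-\nu/d}$.

**Part 3.** For $\nu\ge2$, the Sobolev embedding theorem gives $H\subset C^{1,1/2}$. Let $\mathbf e$ be the first coordinate vector. Taylor's formula shows that if $\|h\|=1$ and $|\partial_1h(\hat x)|=p$, then
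$$|h(\hat x+cp^2\mathbf e)-h(\hat x)|\gtrsim p^3.\tag{12}$$
Here $p\lesssim1$, and $c$ is small enough that the shifted point lies in $\mathcal X$.

Let $g$ represent the functional $h\mapsto\partial_1h(\hat x)$ on the range of $P$, and put $v=\|g\|$. Multiplication by a coordinate is bounded on $H$. So the function
$$x\mapsto\big((x-\hat x)\cdot\mathbf e\big)\,Pk_{\hat x}(x)/\hat\sigma$$
has bounded norm. It vanishes on $S_t$, and its derivative at $\hat x$ in direction $\mathbf e$ is $\hat\sigma$. Hence $v\gtrsim\hat\sigma$.

Apply (12) to $g/v$, for which $p=v$. This gives a point $x$ with $|g(x)|\gtrsim v^4$. The unit vector $e=Pk_x/\sigma(x)$ then satisfies
$$p':=|\partial_1e(\hat x)|=|g(x)|/\sigma(x)\gtrsim v^4.$$

Apply (12) to $e$. At $y=\hat x+cp'^2\mathbf e$ we get $b(y)\gtrsim p'^3$. Since $\nabla\mu(\hat x)=0$, we also have $\Delta(y)\lesssim|y-\hat x|^{3/2}\lesssim p'^3$. Now (3), with $a$ a large constant, gives
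$$G\gtrsim p'^3\gtrsim\hat\sigma^{12}.$$
By (11), $\rho_t\lesssim G_t+G_t^{1/12}$ for all $t\ge n_0$. Lemmas 6 and 1 give $R_n\lesssim n^{-\kappa/12}$. $\square$

## Appendix E. Proof of Theorem 4

Throughout, $L$ is a parameter larger than a suitable constant. Let
$$\mathcal X_z=\{x:f(x)\ge\max f-z\}.$$

**Lemma 7.** *There is an event $\mathcal E$, of probability at least $1-e^{-L}$, on which the following holds. For every $z\ge e^{-L}$, the set $\mathcal X_z$ is covered by at most $L^C$ cubes of side at most $\min\{1,z^{1/\nu}\}$.*

*Proof.* Put $\zeta=C_1\sqrt L$ with $C_1$ large, and $R=\lceil(1+4\zeta)^{1/\nu}\rceil$. Let $N_j$ be the number of cubes in the grid of side $h=R^{-j}$ that meet $\mathcal X_{h^\nu}$. Then $N_0=1$. Fix $j\ge1$ with $h^\nu\ge e^{-L}$.

Split the cubes into $3^d$ classes by their indices modulo 3, and fix one class. For each cube $Q$ in it, let $\varphi_Q$ be a rescaled smooth bump with values in $[0,1]$ that equals one on $Q$ and is supported in the concentric cube of side $2h$. These supports are disjoint.

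By Lemma 5(c), the kernel $k-c^2h^{2\nu}\sum_Q\varphi_Q\otimes\varphi_Q$ is positive semidefinite for a small constant $c\le1$. We may therefore realize $f$ as
$$f=f'+ch^\nu\sum_Q\xi_Q\varphi_Q,$$
where the $\xi_Q$ are independent standard normal variables, independent of the continuous process $f'$. With probability at least $1-e^{-3L}$, all $|\xi_Q|\le\zeta$, and so $\|f-f'\|_\infty\le\zeta h^\nu$.

Define the set of candidates, which depends only on $f'$, by
$$\mathcal C=\{Q:\max_Qf'\ge\max f'-(1+2\zeta)h^\nu\}.$$
On the event above, every cube of the class that meets $\mathcal X_{h^\nu}$ is a candidate. Also, every candidate meets $\mathcal X_{(Rh)^\nu}$, so $|\mathcal C|\le R^dN_{j-1}$.

Condition on $f'$. The variables $U_Q=\max_Qf/(ch^\nu)$ are independent normals with unit variance. A candidate that meets $\mathcal X_{h^\nu}$ has $U_Q\ge\max_{\mathcal C}U-1/c$. If $|\mathcal C|\le3L$, there are at most $3L$ such cubes.

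Otherwise choose $u$ so that the probabilities $p_Q=\mathbb P(U_Q\ge u)$ sum to $3L$ over $\mathcal C$. Then $\max_{\mathcal C}U\ge u$ with probability at least $1-e^{-3L}$. A Gaussian change of measure and the Cauchy–Schwarz inequality give
$$\sum_{Q\in\mathcal C}\mathbb P(U_Q\ge u-1/c)\le e^{1/(2c^2)}\sum_{Q\in\mathcal C}\sqrt{p_Q}\lesssim\sqrt{L|\mathcal C|}.$$
By Chernoff's bound, at most $C\sqrt{L|\mathcal C|}+3L$ candidates have $U_Q\ge u-1/c$, except with probability $e^{-3L}$.

Take a union bound over the classes and the $O(L)$ scales. With probability at least $1-e^{-L}$, at all these scales,
$$N_j\le C\sqrt{LR^dN_{j-1}}+CL.$$
Induction gives $N_j\lesssim LR^d$.

For $e^{-L}\le z\le1$, take the largest $j$ with $R^{-j\nu}\ge z$ and split each of the $N_j$ cubes into its $R^d$ children. For $z>1$, use the whole domain. Since $R$ is polynomial in $L$, the lemma follows. $\square$

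Let $\mathbb E_t$ and $\mathbb P_t$ denote conditioning on the first $t$ rounds. Given these rounds, $\xi=f-\mu_t$ is a centered Gaussian process with canonical metric
$$\omega(y,y')=\|P_t(k_y-k_{y'})\|\lesssim|y-y'|^\alpha.$$
Let $\Gamma_t=\mathbb E_tR_t$. We have $0\le R_t\le\sup\xi-\inf\xi$, so Dudley's entropy bound gives $\mathbb E_tR_t^2\le C$.

**Lemma 8.** *If $q\ge2$ and $\mathbb P_t(\mathcal E)\ge3/4$, then $\Gamma_t\le L^CG_t+Ce^{-L/2}$.*

*Proof.* We drop the index $t$ from $\Gamma_t$ and $G_t$, and assume $\Gamma\ge C_2e^{-L/2}$ with $C_2$ large.

For $\beta=C\sqrt L$, the event
$$\mathcal F=\big\{|\xi(y)-\xi(y')|\le\beta\big(\omega(y,y')+e^{-3L}\big)\text{ for all }y,y'\big\}$$
has $\mathbb P_t(\mathcal F)\ge1-e^{-L}$. To see this, take a union bound over pairs in a grid of mesh $\delta=e^{-C'L}$. Off the grid, Dudley's bound shows that the expected modulus of continuity at scale $\delta$ is $O(\delta^{\alpha/2})$, and Markov's inequality applies. By Cauchy–Schwarz, $\mathbb E_t[R_t\mathbf 1_{\mathcal F^c}]\le\Gamma/4$.

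*Reducing to plausible competitors.* Put $w_0=\Gamma/(8\beta)$, so that $w_0\ge e^{-L}$. On $\mathcal F$,
$$f(y)-f(\hat x)\le\beta(\omega(y)+e^{-3L})-\Delta(y).$$
This is at most $\Gamma/4$ if $\omega(y)\le w_0$. It is at most zero if $\omega(y)>w_0$ and $\Delta(y)>2\beta\omega(y)$. Let
$$Y=\{y:\omega(y)>w_0,\ \Delta(y)\le2\beta\omega(y)\}.$$
We conclude that
$$\Gamma/2\le\mathbb E_t\Big[\mathbf 1_{\mathcal F}\sup_{y\in Y}\big(f(y)-f(\hat x)\big)_+\Big].\tag{13}$$

*Covering the competitors.* Split $Y$ into $O(L)$ shells $Y_w=\{y\in Y:w<\omega(y)\le2w\}$, where $w=w_0,2w_0,\dots$. These sets are determined by the data.

By Markov's inequality, $\mathbb P_t(R_t\le2\Gamma)\ge1/2$. So this event, $\mathcal E$ and $\mathcal F$ hold together with positive conditional probability. For any such realization and any $y\in Y_w$,
$$\max f-f(y)\le2\Gamma+\Delta(y)+2\beta\omega(y)\le24\beta w.$$
Lemma 7 then covers $Y_w$ by $L^C$ cubes of side at most $\min\{1,(24\beta w)^{1/\nu}\}$. Because $Y_w$ is determined by the data, one such realization is enough to establish the cover.

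Subdivide each cube into $\beta^{O(1)}$ smaller ones, so that the error in Lemma 5(a) is at most $w/(4\beta^2)$. On each small cube, the vectors $P_t\ell_y$ with $y\in Y_w$ have norm at most $2w$ and lie within this error of a subspace of dimension at most $D+1$. They can therefore be split into $\beta^{O(1)}$ groups of diameter at most $w/\beta^2$. Split each group further according to the value of $\Delta\in[0,4\beta w]$, using intervals of length $w/\beta$.

Altogether this partitions $Y$ into at most $L^C$ groups.

*Bounding one group.* Let $y'$ be any point of a group contained in $Y_w$. On $\mathcal F$, every $y$ in that group satisfies
$$f(y)-f(y')\le w/\beta+\beta(w/\beta^2+e^{-3L})\le3w/\beta.$$
Write $\Psi(a)=\mathbb E(Z-a)_+$ and $a=\Delta(y')/\omega(y')\le2\beta$. Since $\omega(y')>w$, the contribution of the group to (13) is at most $\omega(y')\Psi(a-3/\beta)$.

The standard estimate $|\Psi'(u)|/\Psi(u)\lesssim1+u_+$ gives $\Psi(a-3/\beta)\lesssim\Psi(a)$. The first inequality in (6), with $A=\{y',\hat x\}$, gives $\omega(y')\Psi(a)\le G$. Summing over the groups proves $\Gamma\le L^CG$. $\square$

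*Proof of Theorem 4.* Let $r_t=\mathbb ER_t=\mathbb E\max f-\mathbb E\max\mu_t$. By the definition of the gain,
$$r_t-r_{t+1}=\mathbb E\,\mathrm{KG}_t(A_t)\ge\eta\,\mathbb EG_t.$$
By Markov's inequality, $\mathbb P_t(\mathcal E)<3/4$ with probability at most $4e^{-L}$. Since $\Gamma_t\le C$ always, Lemma 8 gives
$$r_t\le L^{C_3}\mathbb EG_t+C_4e^{-L/2}$$
for constants $C_3,C_4$. Combining the last two displays,
$$r_{t+1}-C_4e^{-L/2}\le(1-\eta L^{-C_3})\big(r_t-C_4e^{-L/2}\big).$$
Hence $r_n\lesssim e^{-L/2}+\exp(-\eta nL^{-C_3})$. Taking $L=n^{1/(C_3+1)}$ proves the theorem for any $c<1/(C_3+1)$. $\square$
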